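# The Price of Bounded Transients in Linear Distributed Iterative Learning Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how quickly a team of vehicles can learn a formation task if its errors must stay bounded during learning, however large the team and however long the trial. The vehicles measure relative outputs and share a linear plant, known up to a multiplicative error of size $\delta\in(0,1)$. We consider linear iterative learning control (ILC) laws that are built from causal time-invariant filters and do not depend on the vehicle, the graph or the trial length. They may use all past trials, change between trials and include feedback. Such a law is called scalable if its transients are uniformly bounded on directed chains. On every leader-rooted graph, a scalable law needs at least a constant times $\tau^{\pi/(2\arccos\delta)}$ trials to halve the worst-case error, where $\tau$ is the largest mean hitting time of the leader. An explicit scalable law with power-law memory attains this order. For the nominal plant and a common initial error, it also exactly minimizes every vehicle's worst-case discounted error among all iteration-invariant scalable laws. Unbounded memory is necessary in that class: every convergent iteration-invariant law of finite order has exponentially growing transients for some admissible plant.

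## I. INTRODUCTION

A robot team that rehearses a maneuver must get through every rehearsal safely. Convergence of its learning algorithm is therefore not enough, since the errors on the way must also remain moderate. Ideally, this guarantee survives the addition of more vehicles.

ILC improves a feedforward input from the errors of earlier trials [1]. For one vehicle the issue has a simple answer. If the relative model error is at most $\delta<1$, the inverse-model update shrinks the error by the factor $\delta$ in every trial.

In distributed ILC, most vehicles see only their neighbors. Convergence of D-type updates was established in [2], [3]. Hock and Schoellig [4], [5] extended it to all causal learning functions. They showed that stability depends only on the leading coefficient of the learning function, and that consensus feedback does not change the condition. The remaining coefficients and the feedback are thus free for shaping the transient. In their two-quadrotor experiment, however, the follower's formation error rose in the second trial before it fell. Can this design freedom keep such a rise bounded in a long formation, and what does that cost in trials?

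In this paper, we answer both questions for linear laws that use causal time-invariant filters and do not depend on the vehicle, the graph or the trial length. Put
$$\alpha=\tfrac{2}{\pi}\arccos\delta\in(0,1).$$

- Tuning is not enough. No convergent iteration-invariant law of finite order has robustly bounded transients on all chains (Corollary 1).
- An explicit law of infinite order does. It halves the error within $O(\tau^{1/\alpha})$ trials on every leader-rooted graph (Theorem 1).
- Every law with robustly bounded transients on chains needs $\Omega(\tau^{1/\alpha})$ trials on every such graph, for the worst task (Theorem 3).
- Among iteration-invariant laws with this property, the explicit law has exactly the smallest worst-case discounted error for the nominal plant and a common initial error (Theorem 4).

For example, with $\delta=1/2$, a chain of $N$ vehicles needs $\Theta(N^{3/2})$ trials.

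Several other lines of work are related. Error amplification along strings under feedback is classical [6], and general obstructions for double and higher-order integrators appear in [7], [8]. Those results concern a single run. The learn-from-predecessor controller of [9] attenuates errors along a platoon, but gives every vehicle the desired path. Fractional-order ILC as in [10] is fractional in time, whereas our memory is fractional across trials. For a single stochastic plant, [11] shows that higher-order ILC does not improve on first-order ILC. We know of no earlier sharp trial count or exactly optimal law for the problem above.

The main tools are borrowed. Conformal maps solve gain-margin problems [12], and fractional loop shapes go back to Bode [13]. Our map is that of Kanas and Wiśniowska [14]. The resulting iteration is a semi-iterative method of Faber type [15]; see [16] for recent work. Its analysis follows singularity analysis [17], and the lower bound adapts Szegő's inequality for polynomials at a corner [18].

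Section II collects preliminaries and Section III states the problem. Section IV analyzes the new law. Section V proves the lower bounds, with feedback allowed. Section VI gives a quadrotor example, and Section VII concludes.

## II. PRELIMINARIES ON GRAPHS AND CONFORMAL MAPS

We write $\mathbb D$ for the open unit disk and $[s^n]f$ for a Taylor coefficient. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\delta$.

### A. Graphs

Let $a_{ij}=1$ if agent $i$ observes agent $j$, and let $b_i=1$ if it observes the virtual leader. These numbers are zero otherwise. Every graph is assumed to contain a spanning tree rooted at the leader. Define
$$W_{ij}=\frac{a_{ij}}{b_i+\sum_l a_{il}},\qquad H=I-W.$$
The random walk with transition matrix $W$, started at $i$, reaches the leader at step $n\ge1$ with probability $\pi_i(n)=(W^{n-1}H\mathbf 1)_i$. Its mean hitting time is $h_i=(H^{-1}\mathbf 1)_i$, and we set $\tau=\max_i h_i$. On a directed tree, $\tau$ is the depth. In the *chain*, agent 1 observes the leader and agent $i$ observes agent $i-1$, so $\tau=N$.

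We need three elementary facts. First, $h=\sum_{n\ge0}W^n\mathbf 1\le m\mathbf 1+\tau W^m\mathbf 1$. Hence
$$\sum_{n\le m}\pi_i(n)\le m/\tau\qquad\text{if }h_i=\tau.\tag{1}$$
Second, every polynomial $p$ satisfies
$$(p(H)\mathbf 1)_i=\sum_{n\ge1}\pi_i(n)\,[s^{n-1}]\frac{p(1-s)}{1-s},\tag{2}$$
as one checks for $p(x)=(1-x)^j$.

Third, call a positive vector $\mu$ a *weight* if $\mu^TW\le\mu^T$, and put $\|y\|_\mu^2=\sum_i\mu_i\|y_i\|^2$. One weight is $\mu^T=\mathbf 1^TH^{-1}$. On a chain, $\mu=\mathbf 1$ is also a weight. The vector $v=h+\tau\mathbf 1$ satisfies $Wv\le(1-\frac1{2\tau})v$. Cauchy–Schwarz gives $|(Wy)_i|^2\le(Wv)_i\sum_jW_{ij}|y_j|^2/v_j$. Summing with the coefficients $\mu_i'=\mu_i/v_i$ yields
$$\|W\|_{\mu'}\le1-\tfrac1{4\tau}.\tag{3}$$
Since $\tau\le v_i\le2\tau$, operator norms for $\mu$ and $\mu'$ differ by a factor of at most $\sqrt2$.

### B. A Conformal Map

For $\kappa\in\mathbb C$, let
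$$\omega_\delta(\kappa)=\min_{|g-1|\le\delta}\big(|1+g\kappa|^2-|g\kappa|^2\big)=1+2\operatorname{Re}\kappa-2\delta|\kappa|.$$
Define
$$\mathcal H=\{\kappa:\omega_\delta(\kappa)>0\},\qquad \Lambda=\{\lambda g:\ |1-\lambda|\le1,\ |g-1|\le\delta\}.$$
The region $\mathcal H$ is bounded by a branch of a hyperbola. The central function of this paper is
$$K_*(w)=\frac{\sinh^2(\alpha\operatorname{artanh}\sqrt w)}{1-\delta^2}=\sum_{j\ge1}\gamma_jw^j.\tag{4}$$
With $w=\tanh^2\zeta$, it becomes $\tilde K(\zeta)=\sinh^2(\alpha\zeta)/(1-\delta^2)$. Write $\zeta=\xi+\mathrm i\eta$, $U=\cosh2\alpha\xi$ and $V=\cos2\alpha\eta$. Direct computation gives, for $0\le\delta_0\le\delta$,
$$|\tilde K|=\frac{U-V}{2(1-\delta^2)},\qquad \omega_{\delta_0}(\tilde K)=\frac{UV-\delta_0U+\delta_0V-\delta^2}{1-\delta^2}.\tag{5}$$
For $\delta_0=\delta$, the last numerator equals $(U+\delta)(V-\delta)$.

**Lemma 1.**

*(a) $K_*$ maps $\mathbb D$ conformally onto $\mathcal H$, and $-1/K_*$ maps $\mathbb D$ conformally onto the complement of $\Lambda$ in the Riemann sphere.*

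*(b) $K_*$ and $F_*=K_*/(1+K_*)$ have nonnegative Taylor coefficients.*

*(c) $K_*(r)\sim\frac{4^{\alpha-1}}{1-\delta^2}(1-r)^{-\alpha}$ as $r\uparrow1$.*

*Proof.* (a) The function $\tilde K$ maps the strip $|\eta|\le\pi/(2\alpha)$ onto $\mathbb C$. Since $\delta=\cos(\alpha\pi/2)$, (5) shows that the preimage of $\mathcal H$ in this strip is $|\eta|<\pi/4$. The function $\tanh^2$ maps the smaller strip onto $\mathbb D$, and there both maps identify exactly the pairs $\pm\zeta$. This proves the first claim.

For $x\ne0$, the condition $|1-x/g|\le1$ is equivalent to $1-2\operatorname{Re}(g/x)\le0$. Thus $x\in\Lambda$ if and only if $-1/x\notin\mathcal H$, which proves the second claim.

(b) $K_*$ is analytic on $\mathbb C\setminus[1,\infty)$, which corresponds to $|\eta|<\pi/2$. The upper half-plane corresponds to $\xi>0$, $0<\eta<\pi/2$. There, $\operatorname{Im}\tilde K$ is a positive multiple of $\sinh2\alpha\xi\,\sin2\alpha\eta>0$. On $[0,1)$ we have $K_*\ge0$. On the negative axis, $\tilde K=-\sin^2(\alpha\eta)/\sin^2(\alpha\pi/2)>-1$.

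Hence $K_*$ and $F_*$ are both analytic off $[1,\infty)$, are real on $(-\infty,1)$, and preserve the upper half-plane. By the Nevanlinna representation [19], the derivative of such a function is $c+\int_{[1,\infty)}(y-w)^{-2}d\sigma(y)$ with $c\ge0$ and a positive measure $\sigma$. Both functions vanish at 0, so (b) follows.

(c) Use $e^{2\zeta}=(1+\sqrt r)^2/(1-r)$. ∎

## III. PROBLEM FORMULATION

### A. Agent Dynamics

We use the lifted description of [4]. Signals are vectors of $T$ samples, with outputs shifted by the relative degree. A causal filter is a real formal power series in the delay $z$, identified with its $T\times T$ lower-triangular Toeplitz matrix. In trial $k=0,1,\dots$, agent $i$ obeys
$$y_{i,k}=Pu_{i,k}+d_i,\qquad P=G\hat P,\qquad G=1+\Delta.$$
The model $\hat P$ is known and $\hat P(0)\ne0$. The plant is *admissible* if $\Delta$ is analytic with $|\Delta|\le\delta$ on $\mathbb D$. Then $\|G-I\|\le\delta$ for all $T$. The plant is *nominal* if $\Delta=0$.

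### B. Error Signals

The tracking error is $\varepsilon_{i,k}=y_{des}-y_{i,k}$, with formation offsets absorbed into $d_i$. Agent $i$ measures only
$$e_{i,k}=\sum_jH_{ij}\varepsilon_{j,k}.$$
This is the consensus error of [4] divided by the number of observed nodes.

Let $\rho_i=y_{des}-d_i$ be the error under zero input. We stack the $\rho_i$ into $R$ and the $\varepsilon_{i,k}$ into $E_k$. The agents have a *common initial error* if all $\rho_i$ equal one vector $\rho$, as happens when they start in formation.

### C. Learning Laws

A *law* has the form
$$u_{i,k}=\sum_{j=0}^kL_{k,j}\,e_{i,j},\qquad L_{k,k}(0)=0.\tag{6}$$
The causal filters $L_{k,j}$ do not depend on $i$, the graph or $T$. The term $j=k$ is feedback during the current trial.

The law is *iteration-invariant* if $L_{k,j}=L_{k-j}$. Such a law has *finite order* if its feedforward input obeys a fixed linear recursion, with causal filters, in finitely many past inputs and errors. The law of [4] has order one: $L_0=C$ is the feedback, and $L_j=L$ for $j\ge1$.

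Every law determines matrices $M_k$ with $E_k=M_kR$, through
$$M_k+\sum_{j=0}^k\big(H\otimes G\hat PL_{k,j}\big)M_j=I.\tag{7}$$

**Definition 1.** For a given law and plant, let $A_N=\sup_{k,T}\|M_k\|$ on the chain of $N$ agents, in the Euclidean norm. The law is *scalable with bound $A$* if $A_N\le A$ for all $N$ and all admissible plants. Its transients for a plant are *exponential* if $\liminf_N A_N^{1/N}>1$, infinite values included, and *subexponential* otherwise.

## IV. DISTRIBUTED LEARNING

We propose the law
$$u_{i,k}=\hat P^{-1}\sum_{j=1}^k\gamma_j\,e_{i,k-j},\tag{8}$$
with the gains from (4). Expanding $((1+s)/(1-s))^\alpha=\sum f_ns^n$ gives
$$\gamma_j=\frac{f_{2j}}{2(1-\delta^2)},\qquad f_0=1,\quad f_1=2\alpha,\quad (n+1)f_{n+1}=2\alpha f_n+(n-1)f_{n-1}.$$
As $\delta\to0$, every $\gamma_j$ tends to 1, and (8) becomes the usual inverse-model update.

The reason for this choice is as follows. On a chain, an agent with plant error $g$ and learning filter $K(w)$ passes on its predecessor's motion with the factor $gK/(1+gK)$. This factor has modulus below one for all $|g-1|\le\delta$ exactly when $K\in\mathcal H$. The filter $K_*$ uses all of this region.

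For (8), equation (7) gives $M_k=p_k^*(H\otimes G)$, where the polynomials $p_k^*$ are defined by
$$\sum_kp_k^*(x)w^k=\frac1{(1-w)(1+xK_*(w))}.$$

**Theorem 1.** *Let all agents use (8) and share a matrix $G$ with $\|G-I\|\le\delta$. For every graph, weight $\mu$, trial length and $k\ge1$,*
$$\|E_k\|_\mu\lesssim\min\{1,\tau k^{-\alpha}\}\,\|R\|_\mu.\tag{9}$$
*In particular, (8) is scalable. With a common initial error $\rho$, every agent satisfies*
$$\|\varepsilon_{i,k}\|\lesssim h_ik^{-\alpha}\|\rho\|.\tag{10}$$

Thus $O(\tau^{1/\alpha})$ trials halve the error, although no agent knows $\tau$.

The proof uses a contour integral. Substituting $w=\tanh^2\zeta$ in Cauchy's formula gives, for any square matrix $X$,
$$p_k^*(X)=\operatorname*{Res}_{\zeta=0}\ \coth^{2k+1}\zeta\;(I+\tilde K(\zeta)X)^{-1}.\tag{11}$$
From $|\coth\zeta|^2=\frac{\cosh2\xi+\cos2\eta}{\cosh2\xi-\cos2\eta}$ we obtain
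$$|\coth\zeta|\le\exp\big(-|\cos2\eta|\,e^{-2|\xi|}\big)\qquad(\pi/4\le|\eta|\le\pi/2).\tag{12}$$
Let $\mathcal R$ be a rectangle $|\xi|\le\bar\xi$, $|\eta|\le\bar\eta$, where $\pi/4<\bar\eta<\pi/2$ and $0\le\bar\xi-\frac12\log(8k)\le1$. For every $B>0$,
$$\oint_{\partial\mathcal R}|\coth\zeta|^{2k+1}\min\{1,Be^{-2\alpha|\xi|}\}\,|d\zeta|\le c(\bar\eta)\min\{1,Bk^{-\alpha}\}.\tag{13}$$
Indeed, on the vertical sides, $|\coth\zeta|^{2k+1}\le(1+\frac2{8k-1})^{2k+1}\le e$. On the horizontal sides, use (12) and substitute $y=ke^{-2|\xi|}$. Their contribution is at most
$$2\int_{1/(8e^2)}^\infty e^{-2|\cos2\bar\eta|y}\min\{1,Bk^{-\alpha}y^\alpha\}\frac{dy}y,$$
which proves (13).

**Lemma 2.** *If $\nu=1-|1-\lambda|>0$, $|g-1|\le\delta$ and $k\ge1$, then*
$$|p_k^*(\lambda g)|\lesssim\min\{1,\ k^{-\alpha}\nu^{-\alpha}|\lambda|^{\alpha-1}\}.$$

*Proof.* Put $x=\lambda g$. Choose $\zeta_0$ with $\tilde K(\zeta_0)=-1/x$ and $0\le\eta_0\le\pi/(2\alpha)$. By (5) and the definition of $\omega_\delta$ as a minimum,
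$$\frac{(U_0+\delta)(\delta-V_0)}{1-\delta^2}\ge2\operatorname{Re}\frac1\lambda-1\ge\frac\nu{|\lambda|^2}.$$
Hence $V_0<\delta$, and so $|\tilde K(\zeta_0)|\asymp U_0$. It follows that
$$e^{2\alpha|\xi_0|}\asymp U_0\asymp\frac1{|\lambda|},\qquad \eta_0-\frac\pi4\gtrsim\delta-V_0\gtrsim\frac\nu{|\lambda|}.\tag{14}$$
The function
$$\frac1{1+x\tilde K(\zeta)}=\frac{\sinh^2\alpha\zeta_0}{\sinh\alpha(\zeta_0-\zeta)\,\sinh\alpha(\zeta_0+\zeta)}$$
has poles at $\pm\zeta_0+\mathrm i\pi m/\alpha$, $m\in\mathbb Z$. Those with $m\ne0$ have $|\eta|>\pi/2$. Choose $\bar\eta\in\{\pi/3,5\pi/12\}$ with $|\bar\eta-\eta_0|\ge\pi/24$, and choose $\bar\xi$ with $|\bar\xi-|\xi_0||\ge1/2$. Every pole is then at distance at least $\pi/24$ from $\partial\mathcal R$.

At any fixed distance from its zeros, $|\sinh y|$ is comparable to $e^{|\operatorname{Re}y|}$. Therefore, on $\partial\mathcal R$,
$$|1+x\tilde K(\zeta)|^{-1}\lesssim e^{2\alpha|\xi_0|-2\alpha\max\{|\xi_0|,|\xi|\}}\lesssim\min\{1,|\lambda|^{-1}e^{-2\alpha|\xi|}\}.$$
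By (13), the integral over $\partial\mathcal R$ of the function in (11) is $\lesssim\min\{1,k^{-\alpha}/|\lambda|\}$. This meets the claimed bound because $\nu\le|\lambda|$.

If $\pm\zeta_0$ lie inside $\mathcal R$, their residues add the term $\alpha^{-1}\tanh(\alpha\zeta_0)\coth^{2k+1}\zeta_0$ to $p_k^*(x)$. The hyperbolic tangent is bounded because $\alpha\eta_0\le5\pi/12$. By (12) and (14), the term is $\lesssim\exp(-ck\nu|\lambda|^{1/\alpha-1})$ for some $c=c(\delta)>0$. The inequality $e^{-y}\le\min\{1,y^{-\alpha}\}$ completes the proof. ∎

*Proof of Theorem 1.* Andô's inequality [20] states that $\|f(Z_1,Z_2)\|\le\sup_{\mathbb D^2}|f|$ for commuting Hilbert space contractions $Z_1,Z_2$ and every polynomial $f$. By (3), it applies in the $\mu'$-norm to
$$Z_1=(1-\tfrac1{4\tau})^{-1}W\otimes I,\qquad Z_2=I\otimes(G-I)/\delta.$$
Thus $\|M_k\|_\mu\le\sqrt2\sup|p_k^*(\lambda g)|$, where the supremum is over $\nu\ge1/(4\tau)$ and $|g-1|\le\delta$. Since $\nu^{-\alpha}|\lambda|^{\alpha-1}\le1/\nu$, Lemma 2 gives (9).

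With a common initial error, $\varepsilon_{i,k}=f(G)\rho$ for the polynomial $f(g)=(p_k^*(gH)\mathbf 1)_i$. By the same inequality, it suffices to bound $f$ on $|g-1|\le\delta$. On the circle $s=(1-\frac1{2n})e^{\mathrm i\theta}$, $|\theta|\le\pi$, we have
$$|s|^{-n}\le2,\qquad |1-s|\gtrsim\tfrac1n+|\theta|.\tag{15}$$
Cauchy's formula and Lemma 2, with $\lambda=1-s$ and $\nu=\frac1{2n}$, give
$$\Big|[s^{n-1}]\frac{p_k^*((1-s)g)}{1-s}\Big|\lesssim k^{-\alpha}n^\alpha\int_{-\pi}^\pi\big(\tfrac1n+|\theta|\big)^{\alpha-2}d\theta\lesssim nk^{-\alpha}.$$
Now (2) and $\sum_nn\pi_i(n)=h_i$ yield (10). ∎

With any margin in the uncertainty, the agents may have different plants, and the bound holds in the maximum norm.

**Theorem 2.** *Let agent $i$ use (8) with plant $G_i\hat P$, where the $G_i$ are arbitrary matrices with $\|G_i-I\|\le\delta_0<\delta$. For every graph, trial length and $k\ge1$,*
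$$\max_i\|\varepsilon_{i,k}\|\le c(\delta,\delta_0)\min\{1,\tau k^{-\alpha}\}\max_i\|\rho_i\|.$$

*Proof.* Here constants may also depend on $\delta_0$, and stacked vectors carry the norm $\max_i\|y_i\|$. We have $M_k=p_k^*(X)$ with $X=\operatorname{diag}(G_i)(H\otimes I)$.

Let $\epsilon=(1-\delta)(\delta-\delta_0)/4$. Fix $\bar\eta\in(\pi/4,\pi/2)$ with $\cos2\alpha\bar\eta\ge\delta-\epsilon$. For $|\eta|\le\bar\eta$, put $\kappa=\tilde K(\zeta)$ and $\omega=\omega_{\delta_0}(\kappa)$. By (5),
$$(1-\delta^2)\omega\ge(U-\delta)(\delta-\delta_0)-\epsilon(U+\delta_0)\ge2\epsilon U\asymp1+|\kappa|.$$
For every vector $y$,
$$\|(I+\kappa G_i)y\|^2-\|\kappa G_iy\|^2=\|y\|^2+2\operatorname{Re}\langle\kappa G_iy,y\rangle\ge\omega\|y\|^2.$$
Hence $S_i=(I+\kappa G_i)^{-1}$ exists. With $F_i=\kappa G_iS_i$, we get
$$\|S_i\|\le\frac2\omega,\qquad 1-\|F_i\|\ge\frac\omega{2(1+2|\kappa|)^2}.$$
The factorization $I+\kappa X=\operatorname{diag}(S_i^{-1})\big(I-\operatorname{diag}(F_i)(W\otimes I)\big)$ now gives
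$$\|(I+\kappa X)^{-1}\|\le4(1+2|\kappa|)^2/\omega^2\lesssim1.$$
For $\kappa\neq0$ we also have $(I+\kappa X)^{-1}=\kappa^{-1}X^{-1}\big(I-(I+\kappa X)^{-1}\big)$, and $\|X^{-1}\|\le\tau/(1-\delta)$. Thus the inverse is analytic on the strip, with norm $\lesssim\min\{1,\tau e^{-2\alpha|\xi|}\}$. Apply (11) and (13). ∎

## V. COMBINATION WITH FEEDBACK

We now show that feedback and other learning filters cannot improve the exponent. Consider any law (6). Its scalar recursion is
$$m_k(x,z)+x\sum_{j=0}^k\hat P(z)L_{k,j}(z)\,m_j(x,z)=1.$$
Since $L_{k,k}(0)=0$, this defines formal series $m_k=\sum_lm_{k,l}(x)z^l$ with polynomial coefficients. The polynomial $p_k=m_{k,0}$ has degree at most $k$ and satisfies $p_k(0)=1$. For the nominal plant and a common initial error, the first sample is
$$\varepsilon_{i,k}(1)=(p_k(H)\mathbf 1)_i\,\rho(1).\tag{16}$$

As in the stability test of [4], $p_k$ involves only leading coefficients and no feedback. The plants $\Delta=\delta z^n$, $n\ge1$, are invisible to that test. The next lemma shows that they nevertheless constrain $p_k$.

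**Lemma 3.** *Let $\Psi(v,z)=\sum_{j,l\ge0}\psi_{j,l}v^jz^l$ be a formal series with $\psi_{j,l}\to0$ as $l\to\infty$ for each $j$. If $\Psi(z^n,z)$ is analytic and bounded by $A$ on $\mathbb D$ for every $n\ge1$, then so is $\Psi(v,0)$.*

*Proof.* Average $\Psi(z^n,z)$ over the rotations of $z$ by $n$th roots of unity. The result is an analytic function of $v=z^n$ bounded by $A$. Its $j$th coefficient is $\sum_{m=0}^j\psi_{j-m,mn}$, which tends to $\psi_{j,0}$ as $n\to\infty$. Montel's theorem finishes the proof. ∎

**Theorem 3.** *Let a law (6), with or without feedback, be scalable with bound $A$. Take any graph and trial length, the nominal plant and a common initial error $\rho$. Every agent with $h_i=\tau$ satisfies, for $k\ge1$,*
$$|\varepsilon_{i,k}(1)-\rho(1)|\lesssim A\sqrt{k^\alpha/\tau}\;|\rho(1)|.\tag{17}$$
*Hence, if trial $k$ achieves $\max_i\|\varepsilon_{i,k}\|\le\frac12\|\rho\|$ for all $\rho$, then $k\gtrsim(\tau/A^2)^{1/\alpha}$.*

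For a fixed bound $A$, this matches (10) on each graph.

*Proof. Step 1: $|p_k|\le A$ on $\Lambda$.* On the chain, $W$ is the shift in the agent index. Thus $M_k$ is multiplication by $m_k((1-s)G(z),z)$ modulo $s^N$ and $z^T$. If all these truncations have norm at most $A$, the series is a multiplier of norm at most $A$ on the Hardy space of $\mathbb D^2$. It is therefore analytic and bounded by $A$ there.

For the nominal plant, this gives $\sum_l|m_{k,l}(\lambda)|^2\le A^2$ on $|1-\lambda|<1$. By Vitali's theorem, $m_{k,l}$ and each of its derivatives tend to zero on this disk as $l\to\infty$.

Fix such a $\lambda$ and put $\Psi(v,z)=m_k(\lambda(1+\delta v),z)$. Its coefficients $m_{k,l}^{(j)}(\lambda)(\lambda\delta)^j/j!$ tend to zero in $l$. The plant $\Delta=\delta z^n$ gives $|\Psi(z^n,z)|\le A$. Lemma 3 yields $|p_k(\lambda(1+\delta v))|\le A$ for $v\in\mathbb D$, and continuity gives the claim. In particular, $A\ge1$.

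*Step 2: a bound around the origin.* The function $w^kp_k(-1/K_*(w))$ is analytic on $\mathbb D$. By Lemma 1(a), Step 1 and the maximum principle, it is bounded by $A$.

Put $B=K_*(1-\frac1{2k})\lesssim k^\alpha$. Suppose $x\notin\Lambda$ and $|x|\le1/B$. Then $x=-1/K_*(w)$ for some $w\in\mathbb D$, and $K_*(|w|)\ge|K_*(w)|\ge B$. Hence $|w|\ge1-\frac1{2k}$ and $|p_k(x)|\le2A$. By the maximum principle, the polynomial $Q(x)=(1-p_k(x))/x$ therefore satisfies
$$|Q(x)|\le3A\min\{B,1/|x|\}\quad\text{on }\Lambda\cup\{|x|\le1/B\}.$$

*Step 3: coefficients.* Let $|1-x|\le1$. The disk of radius $\delta|x|$ about $x$ lies in $\Lambda$. Apply Cauchy's estimate with radius $1/(2B)$ if $|x|\le1/(2B)$, and with radius $\delta|x|/2$ otherwise. This gives
$$|Q'(x)|\lesssim A\min\{B,1/|x|\}^2.$$
Let $Q_n=[s^{n-1}]Q(1-s)$. Integration over the circle in (15) yields
$$(n-1)|Q_n|\lesssim A\int_{-\pi}^\pi\min\{B,n,1/|\theta|\}^2d\theta\lesssim A\min\{B,n\}.$$
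Together with $|Q_1|=|Q(1)|\le3A$, this shows $|Q_n|\lesssim A\min\{1,k^\alpha/n\}$. By (1) and (2), for every real $m\ge1$,
$$|1-(p_k(H)\mathbf 1)_i|=\Big|\sum_n\pi_i(n)Q_n\Big|\lesssim A\Big(\frac m\tau+\frac{k^\alpha}m\Big).$$
Take $m=\sqrt{\tau k^\alpha}$ and use (16) to obtain (17). For the last claim, let $\rho$ be the unit pulse at the first sample. ∎

**Remark 1.** Without feedback, the obstruction is present at every frequency, even for noncausal filters. Let the $\hat PL_{k,j}$ be Toeplitz with summable two-sided impulse responses. Testing $M_k$ on long sinusoids gives $|m_k(\lambda(1+\delta z^n),z)|\le A$ for $|z|=1$ and $|1-\lambda|\le1$. If $z$ is not a root of unity, its powers are dense in the circle, so $|m_k(\cdot,z)|\le A$ on $\Lambda$ by the maximum principle. Continuity extends this to all $|z|=1$. Steps 2 and 3 then give (17) for the frequency response at $z$.

For iteration-invariant laws, the optimum can be identified exactly. With the nominal plant and a common initial error, define the worst-case discounted error
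$$J_i(r)=\sup_{\|\rho\|=1}\sum_{k\ge0}r^k\|\varepsilon_{i,k}\|,\qquad0<r<1.$$

**Theorem 4.** *Consider the iteration-invariant laws (6), with or without feedback, whose transients are subexponential for every admissible plant. Among them, (8) minimizes $J_i(r)$ simultaneously for all graphs, agents, trial lengths and $r$.*

*Under (8), with the nominal plant and a common initial error, $\varepsilon_{i,k}=\vartheta_{i,k}\rho$, where $\vartheta_{i,k}$ is nonincreasing in $k$ and*
$$\vartheta_{i,k}\sim\frac{4^{1-\alpha}(1-\delta^2)}{\Gamma(1-\alpha)}\,h_i\,k^{-\alpha}\qquad(k\to\infty).\tag{18}$$

In particular, allowing transients that grow polynomially in $N$ does not lower the optimum.

*Proof.* Take a law in this class and put $K(w,z)=\hat P(z)\sum_jL_j(z)w^j$. By (7),
$$(1-w)\sum_kM_kw^k=(I+H\otimes GK)^{-1}$$
as formal series. On the chain, the $(N,1)$ block has symbol $(1-F)F^{N-1}$, where $F=GK/(1+GK)$.

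The numbers $A_N$ are nondecreasing in $N$, so they are all finite. The case $N=1$ shows that $F$ is analytic on $\mathbb D^2$. For general $N$,
$$|(1-F)F^{N-1}|\le\frac{2A_N}{1-|w|}.$$
Taking $N$th roots gives $|F|\le1$. Since $F(0,0)=0$, the inequality is strict. Thus $GK=F/(1-F)$ is analytic, and
$$\operatorname{Re}(GK)>-\tfrac12\quad\text{on }\mathbb D^2.\tag{19}$$
This step uses subexponential transients only for the plant $G$.

Let $\hat F=K/(1+K)$. Fix $w\in\mathbb D$ and define
$$\Psi(v,z)=\frac{(1+\delta v)\hat F(w,z)}{1+\delta v\hat F(w,z)}.$$
This function is bounded on $\mathbb D^2$, so its coefficients are square summable. Moreover, $\Psi(z^n,z)$ is the function $F$ of the plant $\Delta=\delta z^n$. Lemma 3 gives $|\Psi(v,0)|\le1$, which means $\omega_\delta(K(w,0))\ge0$.

The function $w\mapsto\omega_\delta(K(w,0))$ is superharmonic and equals 1 at the origin, so it is positive. Hence $K(\cdot,0)$ maps $\mathbb D$ into $\mathcal H$. Lemma 1(a) and the Schwarz lemma give $K(w,0)=K_*(\varphi(w))$ with $|\varphi(w)|\le|w|$. By Lemma 1(b),
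$$|K(w,0)|\le K_*(|w|),\qquad|\hat F(w,0)|\le F_*(|w|).\tag{20}$$

On any graph, $(I+KH)^{-1}\mathbf 1=\mathbf 1-\hat F(I-\hat FW)^{-1}H\mathbf 1$. Setting $z=0$ gives
$$(1-w)\sum_k(p_k(H)\mathbf 1)_iw^k=1-\sum_n\pi_i(n)\hat F(w,0)^n.\tag{21}$$
Let $\Pi_i=\sum_n\pi_i(n)F_*^n$. Equations (16), (20) and (21) imply
$$(1-r)J_i(r)\ge1-\Pi_i(r).\tag{22}$$

By Lemma 1(b) and (c), the coefficients of $\Pi_i$ are nonnegative and sum to one. For (8), equation (21) shows that $\vartheta_{i,k}=\sum_{j>k}[w^j]\Pi_i$. These numbers are nonnegative and nonincreasing, and equality holds in (22). By Theorem 1, (8) belongs to the class, so it is optimal.

Finally, $1-\Pi_i(r)\sim h_i(1-F_*(r))\sim h_i/K_*(r)$ as $r\uparrow1$. The Tauberian theorem [21, Sec. XIII.5] states that a nonnegative monotone sequence with $\sum\vartheta_kr^k\sim c(1-r)^{\alpha-1}$ satisfies $\vartheta_k\sim ck^{-\alpha}/\Gamma(1-\alpha)$. Lemma 1(c) now gives (18). ∎

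**Corollary 1.** *The following statements hold with or without feedback.*

*(a) An iteration-invariant law of finite order that drives the error of a single nominal agent to zero for all tasks has exponential transients for some admissible plant.*

*(b) For any fixed plant $P$, the law of [4] has exponential transients unless the filter $PL$ is a constant.*

*Proof.* (a) Otherwise (20) holds. The function $K(w,0)$ is rational and, by Lemma 1(c), grows more slowly than $(1-|w|)^{-1}$. It therefore has no pole at $w=1$. Then $(1-r)\sum_kp_k(1)r^k=1/(1+K(r,0))$ does not tend to zero as $r\uparrow1$. This contradicts $p_k(1)\to0$.

(b) Here $GK=PC+PL\,w/(1-w)$, and $w/(1-w)$ covers the half-plane of real parts above $-1/2$. If the transients are subexponential, (19) forces $P(z)L(z)$ to be real throughout $\mathbb D$. An analytic function with this property is constant. ∎

## VI. QUADROTOR EXAMPLE

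This section evaluates the theory for the model of [4]; it reports no new flights. For the sampled double integrator and the PD-type learning function used there, with the time shift matched to the relative degree,
$$PL=\frac{\Delta t^2}2\,\frac{1+z}{(1-z)^2}\Big(\frac{k_d}{2\Delta t}(1-z^2)+k_pz\Big),$$
where $\Delta t$ is the sampling time. This is not constant for any nonzero gains. By Corollary 1(b), its worst-case transient over trial lengths grows at least exponentially along a chain, whatever consensus feedback is added.

The cost of avoiding this growth depends on the quality of the model:

| Model error $\delta$ | Nominal error decay under (8) | Trials for a chain of $N$ |
|---|---|---|
| $0.1$ | $k^{-0.936\ldots}$ | $\Theta(N^{1.068\ldots})$ |
| $1/2$ | $k^{-2/3}$ | $\Theta(N^{3/2})$ |
| $1/\sqrt2$ | $k^{-1/2}$ | $\Theta(N^2)$ |
| $\sqrt3/2$ | $k^{-1/3}$ | $\Theta(N^3)$ |

Suppose that a mass error gives $G=1.4I$. A single vehicle using the inverse-model update converges like $0.4^k$. On a chain, the same update gives $M_k=(1.4W-0.4I)^k\otimes I$. With 21 vehicles and equal initial errors of alternating sign, the last vehicle's error in trial 20 is multiplied by $1.8^{20}>10^5$.

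For $\delta=1/2$, law (8) has gains $\gamma_1\approx0.593$, $\gamma_2\approx0.483$ and $\gamma_3\approx0.425$. Theorem 2 bounds its amplification for the same plant independently of $N$.

Theorem 2 also allows the two horizontal axes to be stacked. A heading error $\phi_i$ makes $G_i$ a rotation, with $\|G_i-I\|=2\sin(|\phi_i|/2)$. If this is the only mismatch, the same gains tolerate a different heading error of up to $28^\circ$ on each vehicle.

## VII. CONCLUSIONS

We determined the cost of bounded learning transients for linear distributed ILC laws that use causal time-invariant filters and do not depend on the vehicle, the graph or the trial length. With model error $\delta$, halving the worst-case error takes $\Theta(\tau^{\pi/(2\arccos\delta)})$ trials on every leader-rooted graph. One explicit law attains this order, and feedback does not improve it. Among iteration-invariant laws, the same law exactly minimizes the nominal worst-case discounted error, and no convergent law of finite order is scalable.

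The new law stores all past errors and inverts the model. Its guarantees concern output errors without measurement noise. The lower bounds do not cover nonlinear or randomized laws, laws that exchange additional messages, or laws that use the team size, the trial length or a vehicle's place in the graph.

## REFERENCES

[1] D. A. Bristow, M. Tharayil, and A. G. Alleyne, "A survey of iterative learning control," *IEEE Control Systems Magazine*, vol. 26, no. 3, 2006.

[2] H.-S. Ahn and Y. Chen, "Iterative learning control for multi-agent formation," in *Proc. ICROS-SICE International Joint Conference*, 2009.

[3] S. Yang, J.-X. Xu, and D. Huang, "Iterative learning control for multi-agent systems consensus tracking," in *Proc. IEEE CDC*, 2012.

[4] A. Hock and A. P. Schoellig, "Distributed iterative learning control for a team of quadrotors," arXiv:1603.05933, 2016.

[5] A. Hock and A. P. Schoellig, "Distributed iterative learning control for multi-agent systems," *Autonomous Robots*, vol. 43, pp. 1989–2010, 2019.

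[6] P. Seiler, A. Pant, and K. Hedrick, "Disturbance propagation in vehicle strings," *IEEE Trans. Automatic Control*, vol. 49, no. 10, 2004.

[7] A. Farnam and A. Sarlette, "Towards a comprehensive impossibility result for string stability," arXiv:1804.04858, 2018.

[8] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," arXiv:2203.11708, 2022.

[9] S. Li, S. Darbha, and Y. Zhou, "Lateral string stability for vehicle platoons: Formulation, definition, and analysis," arXiv:2605.01731, 2026.

[10] Y. Li, Y. Chen, and H.-S. Ahn, "Fractional-order iterative learning control for fractional-order linear systems," *Asian Journal of Control*, vol. 13, no. 1, 2011.

[11] S. S. Saab, "Optimality of first-order ILC among higher order ILC," *IEEE Trans. Automatic Control*, vol. 51, no. 8, 2006.

[12] A. Tannenbaum, "Feedback stabilization of linear dynamical plants with uncertainty in the gain factor," *International Journal of Control*, vol. 32, 1980.

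[13] H. W. Bode, *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.

[14] S. Kanas and A. Wiśniowska, "Conic regions and k-uniform convexity," *J. Computational and Applied Mathematics*, vol. 105, 1999.

[15] M. Eiermann, W. Niethammer, and R. S. Varga, "A study of semiiterative methods for nonsymmetric systems of linear equations," *Numerische Mathematik*, vol. 47, 1985.

[16] P. Cowal, N. F. Marshall, and S. Pollock, "Random walks, Faber polynomials and accelerated power methods," arXiv:2510.24608, 2025.

[17] P. Flajolet and A. Odlyzko, "Singularity analysis of generating functions," *SIAM J. Discrete Mathematics*, vol. 3, 1990.

[18] G. Szegő, "Über einen Satz von A. Markoff," *Mathematische Zeitschrift*, vol. 23, 1925.

[19] W. F. Donoghue, *Monotone Matrix Functions and Analytic Continuation*. Springer, 1974.

[20] T. Andô, "On a pair of commutative contractions," *Acta Sci. Math. (Szeged)*, vol. 24, 1963.

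[21] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.
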